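\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Phat}{\widehat P}
\newcommand{\Vhat}{\widehat V}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\tmix}{\tau_{\mathrm{unif}}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{span}}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\M}{\mathcal{M}}

\title{The Price of the Plug-in Approach for Average-Reward MDPs:\\ A Sharp Lower Bound for All Model Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the plug-in approach for average-reward Markov decision processes (MDPs) with a generative model can be improved by changing the model estimator. Zurek and Chen showed that the approach is optimal in terms of the diameter and of the worst mixing time over all policies, without knowing either. We prove that no estimator extends this to the mixing time $\tau^\star$ of a single optimal policy. Call a method \emph{plug-in} if it builds a model from the transition samples, in any way, and then solves that model for the given reward. For $\Delta/T\lesssim\eps\le\Delta$, a plug-in method with error $\eps$ when $\tau^\star=1$ and error $\Delta$ when $\tau^\star\le T$ needs $\Omega(T/(\eps\Delta))$ samples per state-action pair. In contrast, $\widetilde O(1/\eps^2+T/\Delta^2)$ samples suffice if the model may depend on the reward. In particular, every plug-in method that keeps the known diameter-based or mixing-based guarantee has error $1/\mathrm{polylog}(n)$, after $n$ samples, on some three-state MDP with $\tau^\star=1$. A span-based version of the bound also covers pessimistic reward penalties. Both bounds are sharp: we prove a new oracle inequality for the anchored plug-in approach, which shows that anchoring attains the whole tradeoff.
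\end{abstract}

\section{Introduction}

Model-based reinforcement learning separates a decision problem into two tasks: estimating the dynamics and planning in the estimate. One attraction of this \emph{plug-in} approach is that the model is built once and can be reused for any reward. We study the statistical cost of the separation in tabular average-reward MDPs, with $n$ independent transition samples from each state-action pair.

Known results suggest that the cost is small. Zurek and Chen \cite{ZC24} proved that an anchored and perturbed plug-in method has error $\widetilde O(\sqrt{\min\{D,\tmix\}/n})$. Here $D$ is the diameter and $\tmix$ is the largest mixing time of a deterministic policy. The rate is minimax optimal and the method needs neither parameter. Both parameters, however, charge for slow behavior that a good policy never exhibits. One would like to pay only for the mixing time $\tau^\star$, or the bias span $H_\circ$, of the simplest optimal policy. This is statistically possible: the span penalization algorithm of \cite{ZC25} has error $\widetilde O(\sqrt{(H_\circ+1)/n})$ without prior knowledge, and $H_\circ\le2\tau^\star$. But that algorithm is not a plug-in method, since its regularization depends on the reward.

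Could a better estimator close the gap? The hard instance in \cite[Theorem 14]{ZC24} does not answer this question. It concerns the empirical kernel solved with a very long horizon. It leaves open smoothing, Bayesian estimates, and horizons tuned to the observed transitions.

We show that no estimator closes the gap, and we determine by how much it must fall short. If a plug-in method has error $\eps$ when $\tau^\star=1$ and error $\Delta$ when $D,\tmix\le T$, where $\Delta/T\lesssim\eps\le\Delta\lesssim1$, then
\begin{equation}\label{eq:product}
\eps\,\Delta\gtrsim T/n .
\end{equation}
Thus a method with the minimax error $\Delta\approx\sqrt{T/n}$ has essentially the same error on an instance whose optimal policy mixes in one step. At the other extreme, a method with $\eps\approx1/\sqrt n$ has $\Delta\gtrsim T/\sqrt n$, so its sample complexity is quadratic in $T$. The quadratic bound persists, for the parameter $H_\circ$, if the model may contain arbitrary reward-independent penalties.

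We complement \eqref{eq:product} by showing that anchoring with probability $\eta$ has error $\widetilde O(\eta H_\circ+1/(\eta n))$. As $\eta$ varies, this traces out \eqref{eq:product}. Choosing $\eta$ after seeing the reward restores the optimal rate, so letting one scalar depend on the reward removes the whole gap.

\subsection{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Method & Error & Plug-in? & Reference\\
\midrule
Anchored and perturbed & $\sqrt{\min\{D,\tmix\}/n}$ & Yes & \cite{ZC24}\\
Horizon $\sqrt n$ & $(\spn{h^\star}+1)/\sqrt n$ & Yes & \cite{ZC24}\\
Empirical kernel & $\sqrt{D/n}$ & Yes & \cite{ZC26}\\
Horizon calibration & $\sqrt{(\spn{h^\star}+1)/n}$ & No & \cite{ZC25}\\
Span penalization & $\sqrt{(H_\circ+1)/n}$ & No & \cite{ZC25}\\
\midrule
Anchoring, any $\eta$ & $\eta H_\circ+1/(\eta n)$ & Yes & Theorem \ref{thm:upper}\\
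Lower bound, any estimator & $\eps\Delta\gtrsim T/n$ & Yes & Theorems \ref{thm:main}, \ref{thm:pen}\\
\bottomrule
\end{tabular}
\caption{\textbf{Error bounds for average-reward MDPs} with $n$ samples per state-action pair, up to logarithmic factors. Here $h^\star$ is the optimal bias. We always have $H_\circ\le\spn{h^\star}\le D$ and $H_\circ\le2\tau^\star\le2\tmix$.}
\label{tab:rates}
\end{table}

Table \ref{tab:rates} lists the closest results. For discounted MDPs, minimax optimality of the plug-in approach was established in \cite{AMK13,AKY20,Li20}. For the average reward, the mixing-based rate is due to \cite{JS21,WBG23}. The span-based rate is due to \cite{ZC23}, which also considers the mixing time of an optimal policy. Recently \cite{ZC26} obtained sharp logarithmic factors in terms of $D$, and in terms of a known bound on $\spn{h^\star}$. The minimax lower bounds in this literature apply to all algorithms, so they cannot separate plug-in methods from others. We know of no earlier such separation in this setting.

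Work on value-aware model learning, value equivalence and objective mismatch \cite{FBN17,Grimm20,Lambert20} argues that a model should be fitted with the task in mind, mainly because of limited capacity or misspecification. In our example the true kernel is known up to one scalar with three possible values, and the obstruction is purely statistical. Whether one estimate can be plugged into many functionals is a classical question in statistics \cite{BR03}, with a negative answer for symmetric properties of distributions at high accuracy \cite{Han21}. The advantage of variance penalization over empirical risk minimization \cite{MP09} is a precursor of the effect studied here.

We use two ideas from earlier work. The lower bound starts from the fact that the rewards for which a policy is optimal form a polyhedron \cite{NR00}. The upper bound uses the absorbing MDPs of \cite{AKY20} together with a one-sided form of the Bellman residual bracketing argument of \cite{ZC26}. The view of a short planning horizon as a regularizer goes back at least to \cite{Jiang15}.

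\section{Problem Setup}

An MDP has $S$ states, $A$ actions, a transition kernel $P$ with rows $P_{sa}$, and a known reward $r\in[0,1]^{SA}$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, gain $\rho^\pi$ and bias $h^\pi$, which satisfy $\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$. It is \emph{gain-optimal} if $\rho^\pi$ equals the optimal gain $\rho^\star$. It is \emph{Blackwell-optimal} if it is discount-optimal for all discount factors close to one, and $h^\star$ denotes the bias of such a policy. True MDPs are weakly communicating, so $\rho^\star$ is constant. We identify constant vectors with scalars. See \cite{Put94} for background.

\textbf{Complexity parameters.} The diameter $D$ is the maximum, over ordered pairs of distinct states, of the least expected time to travel from the first to the second. If $P_\pi$ has a unique stationary distribution $\mu_\pi$, its mixing time is
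\[
\tau_\pi=\inf\{t\ge1:\max_s\|e_s^\top P_\pi^t-\mu_\pi^\top\|_1\le1/2\}.
\]
Otherwise $\tau_\pi=\infty$. With $\pi$ ranging over deterministic policies, define
\[
\tmix=\max_\pi\tau_\pi,\qquad
\tau^\star=\min_{\pi:\rho^\pi=\rho^\star}\tau_\pi,\qquad
H_\circ=\min_{\pi:\rho^\pi=\rho^\star}\spn{h^\pi},
\]
where $\spn{f}=\max f-\min f$. Any two rows of $P_\pi^{\tau_\pi}$ are within total variation distance $1/2$. Hence $\spn{h^\pi}\le\sum_{t\ge0}\spn{P_\pi^tr_\pi}\le\sum_{t\ge0}2^{-\lfloor t/\tau_\pi\rfloor}=2\tau_\pi$, and so $H_\circ\le2\tau^\star$.

\textbf{Sampling and accuracy.} The learner sees $n$ independent samples from each row of $P$, and $\Phat$ is the empirical kernel. The \emph{loss} of $\pi$ is $\|\rho^\star-\rho^\pi\|_\infty$. A method is \emph{$\eps$-accurate} on $(P,r)$ if its output has loss less than $\eps$ with probability at least $9/10$. The reward is fixed before sampling. We never require one sample to work for many rewards simultaneously.

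\section{Main Results}

A \emph{plug-in method} is any procedure of the following form.
\begin{enumerate}
\item From the samples and internal randomness, but without using $r$, choose a kernel $\widetilde P$ on the given states and actions and a number $\gamma\in[0,1]$.
\item Return an optimal policy of the discounted MDP $(\widetilde P,r,\gamma)$. If $\gamma=1$, return a Blackwell-optimal policy of $(\widetilde P,r)$. Ties may be broken in any way.
\end{enumerate}
Step 1 is otherwise unrestricted. It includes the empirical kernel, anchoring, smoothing, posterior means and posterior samples. A guarantee stated for every bias-optimal or every near-optimal policy of a model applies in particular to the policies in Step 2, so our lower bounds limit such guarantees too.

\subsection{Lower Bound for All Plug-in Methods}

Let $\M_T$ be the class of MDPs with three states, two actions, $D\le T$ and $\tmix\le T$. Put $c=2^{-20}$. We consider error levels in the range
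\begin{equation}\label{eq:range}
12\Delta/T\le\eps\le\Delta\le1/80 .
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:range} and $n\le cT/(\eps\Delta)$. No plug-in method is both
\begin{enumerate}
\item[(i)] $\Delta$-accurate on every MDP in $\M_T$, and
\item[(ii)] $\eps$-accurate on every MDP in $\M_T$ with $\tau^\star=1$.
\end{enumerate}
For any $S,A\ge3$, the same holds with $\M_T$ replaced by the communicating MDPs with $S$ states, $A$ actions and $\tau^\star\le T$.
\end{thm}

The method may know $T$, $\eps$ and $\Delta$. On $\M_T$, the theorem also allows a reward perturbation of size up to $\eps/8$, of the kind used in \cite{Li20,ZC24}; see Appendix \ref{app:complete}.

Outside the plug-in class, $n=\widetilde O(1/\eps^2+T/\Delta^2)$ suffices for (i) and (ii), by \cite{ZC25} or Corollary \ref{cor:select} below. For example, take $\Delta$ constant and $\eps=\Delta/\sqrt T$. Then $\widetilde O(SAT)$ samples suffice in total, while every plug-in method needs $\Omega(SAT^{3/2})$.

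\begin{cor}\label{cor:main}
Fix $n$, $K\ge1$ and a plug-in method.
\begin{enumerate}
\item[(a)] Let $12K^2/c\le T\le n/(80K)^2$. If the method is $K\sqrt{T/n}$-accurate on all of $\M_T$, then it fails to be $(c/K)\sqrt{T/n}$-accurate on some MDP in $\M_T$ with $\tau^\star=1$.
\item[(b)] If the method is $K\sqrt{\tau^\star/n}$-accurate on all communicating MDPs with three states and two actions, then $K>(c/80)^{1/3}n^{1/6}$.
\end{enumerate}
\end{cor}

The guarantees in \cite[Corollaries 5 and 7]{ZC24} have $K=\mathrm{polylog}(n)$. For the largest permitted $T$, part (a) gives error $c/(80K^2)$. So a plug-in method that retains either guarantee has no sample complexity bound polynomial in $S$, $A$, $\tau^\star$ and $1/\eps$. Part (b) shows that a polynomial loss remains even if those guarantees are given up.

\subsection{Plug-in Methods with Penalties}

The usual way to obtain single-policy guarantees is pessimism, which one might try to build into the model. A \emph{penalized plug-in method} also chooses an arbitrary offset $b\in\R^{SA}$ in Step 1, still without using $r$, and plans for the reward $r+b$. When $\gamma<1$, the rows of $\widetilde P$ may sum to less than one. This covers count-based penalties, an absorbing failure state, and discount factors that vary with the state and action.

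\begin{thm}\label{thm:pen}
Theorem \ref{thm:main} holds for all penalized plug-in methods if the condition $\tau^\star=1$ in (ii) is replaced by $H_\circ\le2\eps T$.
\end{thm}

\begin{cor}\label{cor:pen}
Let $K\ge1$ and $K^2/c\le T\le\sqrt n/(2K)$. If a penalized plug-in method is $K/\sqrt n$-accurate on every MDP in $\M_T$ with $H_\circ\le1$, then it fails to be $cT/(K\sqrt n)$-accurate on some MDP in $\M_T$.
\end{cor}

Since $H_\circ\le T$ on $\M_T$, a bound of the form $\widetilde O(SA(H_\circ+1)^k/\eps^2)$ for such a method requires $k\ge2$.

\subsection{Anchoring Attains the Tradeoff}

The anchored plug-in approach uses the kernel $(1-\eta)\Phat+\eta\one e_{s_0}^\top$ for an arbitrary state $s_0$. Its Blackwell-optimal policies are optimal for the discounted MDP $(\Phat,r,1-\eta)$ \cite[Appendix C.1]{ZC24}. We therefore analyze the latter, whose optimal value function we denote by $\Vhat_\eta$.

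\begin{thm}\label{thm:upper}
Fix $\eta,\delta\in(0,1)$ and a policy $\pi$ with constant gain. Let $\alpha=\log(2SA/\delta)$. With probability at least $1-\delta$, every optimal policy $\pihat$ of $(\Phat,r,1-\eta)$ satisfies
\[
\min_s\rho^{\pihat}(s)\ \ge\ \eta\min_s\Vhat_\eta(s)-\frac{6\alpha}{\eta n}\ \ge\ \rho^\pi-4\eta\spn{h^\pi}-\frac{12\alpha}{\eta n}.
\]
\end{thm}

Unlike the discounted reductions in \cite[Theorem 13]{ZC24} and \cite[Theorem 4.2]{ZC26}, this bound allows an arbitrary comparator and does not involve $h^\star$.

It shows that our lower bounds are sharp. Let $\pi$ attain $H_\circ$, and take $\delta=1/10$ and $\eta=\Delta/(16T)$. If
\[
n>384\log(20SA)\,\frac{T}{\eps\Delta},
\]
the loss is less than $\Delta H_\circ/(4T)+\eps/2$. Under \eqref{eq:range}, this gives (i) and (ii) in both Theorem \ref{thm:main} and Theorem \ref{thm:pen}. The optimal sample size for plug-in methods is therefore $\Theta(T/(\eps\Delta))$ on $\M_T$, and is determined up to a factor $\log(SA)$ in general.

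Two other choices of $\eta$ match the corollaries. With $\eta=n^{-1/2}$ the loss is $O((H_\circ+\alpha)/\sqrt n)$, so the exponent $k=2$ is attained. With $\eta=n^{-2/3}$ it is $O(\min\{1,\tau^\star n^{-2/3}\}+\alpha n^{-1/3})=O(\alpha n^{1/6}\sqrt{\tau^\star/n})$, so the exponent $1/6$ is attained.

The middle expression in Theorem \ref{thm:upper} is observable. Maximizing it over $\eta$ is a variant of the horizon calibration of \cite{ZC25}. This recovers, for each comparator, the rate that \cite{ZC25} obtains by span penalization.

\begin{cor}\label{cor:select}
Let $n\ge2$, $\delta\le1/2$, $J=\lceil\log_2n\rceil$ and $\alpha=\log(2SAJ/\delta)$. Choose $\eta\in\{2^{-1},\dots,2^{-J}\}$ to maximize $\eta\min_s\Vhat_\eta(s)-6\alpha/(\eta n)$, and let $\pihat$ be optimal for $(\Phat,r,1-\eta)$. For each policy $\pi$ with constant gain, with probability at least $1-\delta$,
\[
\min_s\rho^{\pihat}(s)\ge\rho^\pi-28\sqrt{\alpha(\spn{h^\pi}+1)/n}.
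\]
\end{cor}

This procedure fails to be a plug-in method only because $\eta$ depends on $r$.

\section{Proof Techniques}

We sketch the proof of Theorem \ref{thm:main}. The MDP has a home state $0$ and a risky region $\{1,2\}$. A safe action returns home at once from any state and earns a baseline reward. The other action enters and leaves the region at a slow rate $p\approx1/T$, and switches between states $1$ and $2$ at a faster rate $q\approx1/(n\eps^2)$. The samples determine the shares of time spent in states $1$ and $2$ only up to $1/\sqrt{nq}\approx\eps$.

Suppose that, relative to the baseline, the risky action earns
\[
\bigl(-u,\ u+4\eps\pm\tfrac14,\ u+4\eps\mp\tfrac14\bigr)
\]
in the three states. If the two shares are equal, entering the region gains $2\eps$. For either sign, however, there is an indistinguishable kernel under which it loses $2\eps$. An entry cost $u\approx p/q$ also prevents any profit from entering, collecting the high reward and leaving. Always playing safe is then optimal, so $\tau^\star=1$. An $\eps$-accurate model must therefore stay home for both signs.

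The main step is to deduce that the model also stays home for the average of the two rewards. This is not automatic. The model can use different policies inside the region for the two signs, and a union of optimality regions need not be convex. Lemma \ref{lem:threshold} shows that correct behavior on four further rewards forces the decision at home to be governed by one increasing linear function of the reward, however the model was built.

The model therefore stays home at $(-u,u+4\eps,u+4\eps)$. Scaling this vector up to constant size does not change the sign of a linear function. After scaling, staying home loses about $\eps/u\approx\eps q/p\approx T/(n\eps)$, which is \eqref{eq:product}. For a penalized model the function is affine, and one more test reward controls its intercept.

For Theorem \ref{thm:upper}, we measure the empirical value from its minimum, $U=\Vhat_\eta-\min\Vhat_\eta$. Let $\mu$ be a stationary distribution of $\pihat$ under the true kernel. Discounting contributes a surplus $\eta\,\mu U$ to the gain, while the sampling error costs at most $\eta\,\mu U+O(\alpha/(\eta n))$. The two terms in $\mu U$ cancel, so no bound on the span of $\Vhat_\eta$ is needed beyond the trivial one.

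\section{Conclusion}

The plug-in approach adapts to $D$ and $\tmix$, but no choice of estimator makes it adapt to the simplest optimal policy. The exact price is \eqref{eq:product}, and anchoring already pays no more than that.

These are lower bounds on adaptation. For one known value of $\tau^\star$, a tuned anchor attains the usual rate, and our results do not concern the parameter $\spn{h^\star}$. They also assume that the model has no additional states at which decisions are made. We leave open whether penalties help beyond the range of Theorem \ref{thm:pen}, and how many reward-independent models are needed if one may select among them after seeing the reward.

\appendix

\section{Additional Notation and Guide to Appendices}

Inequalities between vectors or matrices, and squares of vectors, are entrywise. We write $\Var_{sa}[f]=P_{sa}f^2-(P_{sa}f)^2$. An action is \emph{greedy} at a state if it attains the maximum in the discounted Bellman optimality equation. A discount-optimal policy uses only greedy actions.

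Appendix \ref{app:lower} proves Theorems \ref{thm:main} and \ref{thm:pen} and their corollaries. Appendix \ref{app:upper} proves Theorem \ref{thm:upper} and Corollary \ref{cor:select}.

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{The hard instances}

Assume \eqref{eq:range} and set
\[
p=\frac3T,\qquad\kappa=\frac{\eps}{4\Delta},\qquad q=\frac{p(1-\kappa)}{2\kappa},\qquad\vartheta=\frac{32\eps}{1-\kappa}.
\]
Then $T\ge12$, $p\le1/4$, $\kappa\le1/4$, $\vartheta<1$ and $p+2q=p/\kappa=12\Delta/(T\eps)\le1$.

For $\theta\in\{0,\pm\vartheta\}$, the kernel $P^\theta$ has states $0,1,2$ and actions $\safe,\go$. The action $\safe$ always leads to state $0$. The action $\go$ has transition matrix
\[
\begin{pmatrix}
1-p&p/2&p/2\\
p&1-p-q(1+\theta)&q(1+\theta)\\
p&q(1-\theta)&1-p-q(1-\theta)
\end{pmatrix}.
\]
For $x=(x_0,x_1,x_2)\in[-\frac12,\frac12]^3$, define the reward $r_x(s,\safe)=\frac12$ and $r_x(s,\go)=\frac12+x_s$.

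Every row puts mass at least $p$ on state $0$. So after $t$ steps, every policy is within $\ell_1$ distance $2(1-p)^t$ of its unique stationary distribution, and $\tmix\le\lceil(\log4)/p\rceil\le T$. State $0$ can be reached in one step. To reach state $1$, play $\go$ at $0$ and $\safe$ at $2$, which takes at most $2/p+2\le T$ steps in expectation. State $2$ is symmetric. Hence $(P^\theta,r_x)\in\M_T$.

The policy that always plays $\go$ has stationary distribution
\[
\mu^\theta=\Bigl(\tfrac12,\ \tfrac14-\tfrac{\theta(1-\kappa)}4,\ \tfrac14+\tfrac{\theta(1-\kappa)}4\Bigr),
\]
as one checks using $2q=(1-\kappa)(p+2q)$. Define
\[
\Gamma=\langle\mu^\theta,x\rangle,\qquad\lambda=\Gamma-x_0-\tfrac\kappa2|x_1-x_2|.
\]
This policy has gain $\frac12+\Gamma$. Normalize its bias $h$ so that $h(0)=0$. The Poisson equation at state $0$ gives $p(h(1)+h(2))/2=\Gamma-x_0$. Subtracting the equations at states $1$ and $2$ gives $(p+2q)(h(1)-h(2))=x_1-x_2$. Therefore
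\begin{equation}\label{eq:bias}
p\,h(1)=\Gamma-x_0+\tfrac\kappa2(x_1-x_2),\qquad p\,h(2)=\Gamma-x_0-\tfrac\kappa2(x_1-x_2),
\end{equation}
and $\lambda=p\min\{h(1),h(2)\}$.

\begin{lem}\label{lem:true}
Consider $(P^\theta,r_x)$ and suppose $\lambda\ge0$.
\begin{enumerate}
\item[(a)] If $\Gamma<0$, always playing $\safe$ is gain-optimal, so $\tau^\star=1$ and $H_\circ=0$. Every policy with $\pi(\safe\mid0)=0$ has loss at least $|\Gamma|/2$.
\item[(b)] If $\theta=0$ and $\Gamma>0$, always playing $\go$ is gain-optimal. Every policy with $\pi(\go\mid s)=0$ for some $s$ has loss at least $\min\{\Gamma,\lambda/3\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu$ be the stationary state-action distribution of a policy $\pi$. Write $m_s=\nu(s,\go)$, $\sigma_s=\nu(s,\safe)$ and $M=m_0+m_1+m_2$. The flows into and out of $\{1,2\}$ balance, so
\begin{equation}\label{eq:flow}
\sigma_1+\sigma_2=p(m_0-m_1-m_2).
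\end{equation}
By stationarity, $\rho^\pi$ is the $\nu$-average of $r_x(s,a)+P^\theta_{sa}h-h(s)$. This quantity equals $\frac12+\Gamma$ for $a=\go$ and $\frac12-h(s)$ for $a=\safe$. Hence
\begin{equation}\label{eq:gain}
\rho^\pi-\tfrac12=\Gamma M-\sigma_1h(1)-\sigma_2h(2)\le\Gamma M-\lambda(m_0-m_1-m_2)\le\Gamma M .
\end{equation}
Thus $\rho^\star=\frac12+\max\{\Gamma,0\}$, which proves both optimality claims.

In (a), if $\sigma_0=0$ then \eqref{eq:flow} gives $1\le(1+p)M$. So $M\ge1/2$, and \eqref{eq:gain} gives the loss bound.

In (b), we claim that $m_0-m_1-m_2\ge M/3$. If $m_0=0$, then $M=0$ by \eqref{eq:flow}. If $m_1=0$, balance at state $2$ gives $(p+q)m_2\le pm_0/2$, so $m_2\le m_0/2$ and the claim follows. The case $m_2=0$ is symmetric. By \eqref{eq:gain}, the loss is at least $(1-M)\Gamma+M\lambda/3\ge\min\{\Gamma,\lambda/3\}$.
\end{proof}

We use seven test instances. Set
\[
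v=\tfrac14+2\Delta,\qquad t=2\kappa\le\tfrac12,\qquad u=\tfrac t4+2\eps(1-t).
\]
All vectors in the following table lie in $[-\frac12,\frac12]^3$, since $u\le\frac18+2\eps$ and $\eps\le\Delta\le\frac1{80}$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccccc}
\toprule
Test & $\theta$ & $\Gamma$ & $\lambda$ & Case & Level\\
\midrule
$x^0=(-2\eps,4\eps,4\eps)$ & $0$ & $\eps$ & $3\eps$ & (b) & $\eps$\\
$x^1=(-\frac14,v,v)$ & $0$ & $\Delta$ & $\Delta+\frac14$ & (b) & $\Delta$\\
$x^2=(-\frac18,v,v)$ & $0$ & $\Delta+\frac1{16}$ & $\Delta+\frac3{16}$ & (b) & $\Delta$\\
$x^3=(-\frac18,-\frac18,v)$ & $0$ & $\frac\Delta2-\frac1{32}$ & $\ge\frac3{64}$ & (a) & $\Delta$\\
$x^4=(-\frac18,v,-\frac18)$ & $0$ & $\frac\Delta2-\frac1{32}$ & $\ge\frac3{64}$ & (a) & $\Delta$\\
$x^\pm=(-u,\,u+4\eps\pm\frac14,\,u+4\eps\mp\frac14)$ & $\pm\vartheta$ & $-2\eps$ & $\kappa(\frac14-4\eps)$ & (a) & $\eps$\\
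\bottomrule
\end{tabular}
\end{center}

In each row, the loss bound in the indicated case of Lemma \ref{lem:true} is at least the listed level. For $x^3$ and $x^4$ this uses $\Delta\le1/80$. The tests $x^\pm$ have $\tau^\star=1$ and $H_\circ=0$. By \eqref{eq:bias}, the test $x^0$ has $H_\circ\le3\eps/p=\eps T$.

\subsection{No model passes all the tests}

A \emph{model} is a triple $(\widetilde P,\gamma,b)$ that a penalized plug-in method may choose. It is \emph{unpenalized} if $b=0$ and $\widetilde P$ is stochastic. Say that a model \emph{accepts} $x$ if one of its optimal policies for $r_x+b$ plays $\go$ with positive probability in all three states. Say that it \emph{rejects} $x$ if one of them plays $\safe$ with positive probability in state $0$. With ties, both may happen. A model \emph{passes} a test of case (b) if it accepts it, and passes a test of case (a) if it rejects it.

\begin{lem}\label{lem:threshold}
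Suppose a model with $\gamma<1$ passes $x^1,x^2,x^3,x^4$. Then there is an affine function $F(x)=\langle w,x\rangle+F(0)$ with $w_0,w_1,w_2>0$ such that $F(x)\ge0$ for every accepted $x$ and $F(x)\le0$ for every rejected $x$. If the model is unpenalized, then $F(0)=0$.
\end{lem}

\begin{proof}
Let $Q=\gamma\widetilde P$, a nonnegative matrix with row sums less than one. For $V\in\R^3$ put
\[
z_V(s,a)=V(s)-Q_{sa}V-b(s,a)-\tfrac12,\qquad Z(V)=\bigl(z_V(s,\go)\bigr)_{s=0,1,2}.
\]
Let $Q_\go$ consist of the rows $Q_{s,\go}$, and let $G=(I-Q_\go)^{-1}=\sum_{k\ge0}Q_\go^k\ge I$. The map $Z$ is an affine bijection, and $V-V'=G(Z(V)-Z(V'))$. Define $F$ by
\[
F(Z(V))=z_V(0,\safe).
\]
It is affine, with gradient $w^\top=(e_0^\top-Q_{0,\safe})G$. In an unpenalized model, the constant vector $V=1/(2(1-\gamma))$ has $z_V=0$, so $F(0)=0$.

Let $V^x$ be the model's optimal value function for $r_x+b$. The Bellman equation gives $Z(V^x)\ge x$ and $F(Z(V^x))\ge0$, with equality for greedy actions. Therefore
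\begin{equation}\label{eq:decisions}
x\text{ accepted}\ \Rightarrow\ Z(V^x)=x\text{ and }F(x)\ge0,\qquad
x\text{ rejected}\ \Rightarrow\ F(Z(V^x))=0.
\end{equation}
It remains to prove $w_0,w_1,w_2>0$, since then $F(x)\le F(Z(V^x))=0$ for every rejected $x$.

The vector $g=Ge_0$ is nonnegative, has $g(0)\ge1$, and satisfies $g(s)=Q_{s,\go}\,g<\max g$ for $s\ne0$. So its maximum is at state $0$, and $w_0=g(0)-Q_{0,\safe}\,g>0$. As $x^2=x^1+e_0/8$, it follows that $F(x^2)>F(x^1)\ge0$.

Call a vector $y$ \emph{admissible} if $Gy\ge0$ and $\langle w,y\rangle>0$. An admissible vector has a positive coordinate: otherwise $0\le Gy\le y\le0$, which forces $y=0$. Consider
\[
d=x^2-Z(V^{x^3}),\qquad d'=x^2-Z(V^{x^4}).
\]
By \eqref{eq:decisions}, $\langle w,d\rangle=F(x^2)>0$. Also $Gd=V^{x^2}-V^{x^3}\ge0$, because $x^2\ge x^3$ and optimal values are monotone in the reward. So $d$ is admissible, and likewise $d'$.

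Since $Z(V^{x^3})\ge x^3$ and $x^3$ differs from $x^2$ only in coordinate $1$, we have $d_0,d_2\le0$. Hence $d_1>0$. Similarly $d'_0,d'_1\le0$. The vector
\[
y=|d'_1|\,d+d_1\,d'
\]
is admissible and has $y_0\le0$ and $y_1=0$. Hence $y_2>0$, and $w_2y_2=\langle w,y\rangle-w_0y_0>0$. This proves $w_2>0$. Exchanging the roles of states $1$ and $2$ proves $w_1>0$.
\end{proof}

\begin{lem}\label{lem:nomodel}
No model passes all seven tests. No unpenalized model passes the six tests other than $x^0$.
\end{lem}

\begin{proof}
Suppose that a model passes the tests in question. If $\gamma=1$, choose one witnessing Blackwell-optimal policy for each test. These finitely many policies are discount-optimal for their rewards at a common $\gamma<1$. So we may assume $\gamma<1$ and apply Lemma \ref{lem:threshold}.

We have $F(x^1)\ge0$ and $F(x^\pm)\le0$. We also have $F(x^0)\ge0$. In the first statement this holds because $x^0$ is accepted. In the second, $F$ is linear and increasing and $x^0\ge8\eps x^1$, so $F(x^0)\ge8\eps F(x^1)\ge0$.

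Since $2t\Delta=\eps$,
\[
tx^1+(1-t)x^0\le(-u,\,u+3\eps,\,u+3\eps)=\tfrac12(x^++x^-)-(0,\eps,\eps).
\]
Applying $F$ to both sides gives $0\le-\eps(w_1+w_2)$, a contradiction.
\end{proof}

\subsection{Completing the proofs of Theorems \ref{thm:main} and \ref{thm:pen} on $\M_T$}\label{app:complete}

Let $\mathbb P_\theta$ be the law of the samples and the internal randomness under $P^\theta$. The kernels $P^{\pm\vartheta}$ differ from $P^0$ in two rows. In each of these rows, the Kullback--Leibler divergence is at most the $\chi^2$ divergence
\[
\frac{(q\vartheta)^2}{q}+\frac{(q\vartheta)^2}{1-p-q}\le2q\vartheta^2,
\]
where we used $p+2q\le1$. Therefore
\[
\mathrm{KL}(\mathbb P_{\pm\vartheta}\,\|\,\mathbb P_0)\le4nq\vartheta^2=\frac{2^{13}np\,\eps\Delta}{1-\kappa}\le\frac{2^{15}n\eps\Delta}{T}\le\frac1{32}.
\]
By Pinsker's inequality, $\mathbb P_{\pm\vartheta}$ is within total variation distance $1/8$ of $\mathbb P_0$.

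Suppose a penalized method satisfies (i) and (ii) of Theorem \ref{thm:pen}. Then it is accurate on each test at the listed level. By Lemma \ref{lem:true}, its model passes each test with probability at least $9/10$ under that test's kernel. The model does not depend on the reward, so these seven events concern the same random model. Under $\mathbb P_0$, it fails some test with probability at most
\[
\tfrac7{10}+2\cdot\tfrac18<1.
\]
So some model passes all seven tests, contradicting Lemma \ref{lem:nomodel}. For Theorem \ref{thm:main}, omit the test $x^0$ and use the second statement of the lemma. \qed

\medskip
\noindent\emph{Small perturbations.} The test $x^0$ can also be omitted if $\widetilde P$ is stochastic and $\|b\|_\infty\le\eps/8$. In this case $\langle w,\one\rangle=1$ and $F(0)=\sum_sw_sb(s,\go)-b(0,\safe)\ge-\eps/4$. Since $x^0\ge9\eps x^1+(\eps/4)\one$, we again obtain $F(x^0)\ge9\eps F(x^1)+(1-9\eps)F(0)+\eps/4\ge0$.

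\subsection{Larger state and action spaces}

Let $S,A\ge3$. Add \emph{extra} states $3,\dots,S-1$ and $A-2$ further actions. In an extra state, $\safe$ leads to state $0$ with reward $\frac12$. Call every other new state-action pair \emph{null}. Null pairs have reward $0$ and are self-loops, except that null actions in state $0$ lead to a uniformly random element of $\{0,3,\dots,S-1\}$. The MDP is communicating. The new rows do not depend on $\theta$, so the divergence bound is unchanged.

Lemma \ref{lem:true} remains true, where ``always playing $\go$'' now means playing $\go$ in states $0,1,2$ and $\safe$ in extra states, and $s\in\{0,1,2\}$ in (b). To see this, extend $h$ by zero. Let $\nu$ be the Ces\`aro limit of the state-action distribution of $\pi$ from any initial state, and let $N$ be its mass on null pairs. The balance equations at states $1$ and $2$ are unchanged, and \eqref{eq:gain} gains an additional term $-N/2$ on the right. This proves the optimality claims and (b) as before.

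For (a), balance of the extra states shows that their total $\safe$ mass is at most $N$. So $\sigma_0=0$ implies $1\le(1+p)M+2N\le2(M+N)$. Since $|\Gamma|\le1/2$, the loss is at least $|\Gamma|M+N/2\ge|\Gamma|/2$.

Both optimal policies put mass at least $p$ on state $0$ in every row, so all tests have $\tau^\star\le T$. The tests $x^\pm$ still have $\tau^\star=1$ and $H_\circ=0$. For $x^0$, the optimal policy has bias $-\eps$ in extra states relative to state $0$, so $H_\circ\le\eps T+\eps\le2\eps T$.

A policy that never plays $\safe$ in some extra state has gain $0$ from that state, and hence loss at least $1/2$. We may therefore add to the definitions of acceptance and rejection that the witnessing policy plays $\safe$ with positive probability in every extra state.

In the proof of Lemma \ref{lem:threshold}, define $Z$ and $Q_\go$ using $\safe$ in extra states, and extend each $x$ by zeros. For an accepted or rejected $x$, the vector $Z(V^x)$ now vanishes on the extra coordinates. So do $d$, $d'$ and $y$. The proof then applies unchanged to the restriction of $F$ to the first three coordinates. Lemma \ref{lem:nomodel} and the union bound follow as before, which completes the proofs of Theorems \ref{thm:main} and \ref{thm:pen}. \qed

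\subsection{Proofs of Corollaries \ref{cor:main} and \ref{cor:pen}}

Each choice of parameters below satisfies $n\eps\Delta=cT$.

For Corollary \ref{cor:main}(a), take $\Delta=K\sqrt{T/n}$ and $\eps=(c/K)\sqrt{T/n}$. The assumed bounds on $T$ give \eqref{eq:range}, so Theorem \ref{thm:main} applies.

For Corollary \ref{cor:main}(b), take $T=K^4/c^2$, $\eps=K/\sqrt n$ and $\Delta=K\sqrt{T/n}=K^3/(c\sqrt n)$. The method satisfies (i) and (ii), and $12\Delta/T\le\eps\le\Delta$. Theorem \ref{thm:main} therefore forces $\Delta>1/80$, which is the claim.

For Corollary \ref{cor:pen}, take $\eps=K/\sqrt n$ and $\Delta=cT/(K\sqrt n)$. The assumed bounds on $T$ give \eqref{eq:range} and $2\eps T\le1$, so Theorem \ref{thm:pen} applies. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

Write $\gamma=1-\eta$, $\Vhat=\Vhat_\eta$ and $\zeta=\alpha/(\eta n)$. We use Bernstein's inequality in the following form. If $f$ is independent of the samples from $(s,a)$ and $\spn f\le B$, then with probability at least $1-e^{-\alpha}$,
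\begin{equation}\label{eq:bern}
(\Phat_{sa}-P_{sa})f\le\sqrt{2\alpha\Var_{sa}[f]/n}+\frac{2\alpha B}{3n}.
\end{equation}
For $B=1/\eta$, the AM--GM inequality shows that the right side is strictly less than
\[
\beta_{sa}(f):=\tfrac\eta4\Var_{sa}[f]+3\zeta.
\]

\subsection{A Bernstein-like inequality}

The next lemma applies the bracketing idea of \cite{ZC26}. We give the proof for completeness.

\begin{lem}\label{lem:loo}
With probability at least $1-SAe^{-\alpha}$, every pair $(s,a)$ that is greedy in $(\Phat,r,\gamma)$ satisfies $(\Phat_{sa}-P_{sa})\Vhat\le\beta_{sa}(\Vhat)$.
\end{lem}

\begin{proof}
Fix $(s,a)$ and condition on the samples from all states other than $s$. For $\xi\in[0,1/\eta]$, let $V_\xi$ be the unique solution of
\[
V_\xi(s)=\xi,\qquad V_\xi(s')=\max_{a'}\{r(s',a')+\gamma\Phat_{s'a'}V_\xi\}\quad(s'\ne s).
\]
These vectors are fixed by the conditioning. They lie in $[0,1/\eta]^S$, and $V_{\Vhat(s)}=\Vhat$. Monotonicity of the defining contraction gives $0\le V_{\xi'}-V_\xi\le\xi'-\xi$ for $\xi\le\xi'$. Hence
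\[
\Phi(\xi)=r(s,a)+\gamma\Phat_{sa}V_\xi-\xi
\]
is nonincreasing. Define the compact set
\[
\mathcal B=\{\xi\in[0,1/\eta]:r(s,a)+\gamma P_{sa}V_\xi+\gamma\beta_{sa}(V_\xi)\le\xi\},
\]
which is also fixed by the conditioning.

Suppose $(s,a)$ is greedy and the claimed inequality fails. Then $\Phi(\Vhat(s))=0$ and $\Vhat(s)\in\mathcal B$. So $\xi_0=\min\mathcal B$ exists and $\Phi(\xi_0)\ge0$. Together with $\xi_0\in\mathcal B$, this gives $(\Phat_{sa}-P_{sa})V_{\xi_0}\ge\beta_{sa}(V_{\xi_0})$. By \eqref{eq:bern}, this event has conditional probability at most $e^{-\alpha}$. A union bound over $(s,a)$ finishes the proof.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:upper}}

Let $\ell=\eta\min_s\Vhat(s)\ge0$. We prove $\min_s\rho^{\pihat}(s)\ge\ell-6\zeta$ and $\ell\ge\rho^\pi-4\eta\spn{h^\pi}-6\zeta$, each with failure probability at most $SAe^{-\alpha}=\delta/2$.

\emph{The first inequality.} Work on the event of Lemma \ref{lem:loo}. Let $U=\Vhat-\min_s\Vhat(s)$, so $0\le U\le1/\eta$, and write $\beta_{sa}=\beta_{sa}(U)=\beta_{sa}(\Vhat)$. Every greedy pair satisfies
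\begin{equation}\label{eq:greedy}
U(s)+\ell=r(s,a)+\gamma\Phat_{sa}U\le r(s,a)+\gamma P_{sa}U+\beta_{sa}.
\end{equation}
In particular, $U(s)-P_{sa}U\le1+\beta_{sa}$.

Fix an initial state. Let $\nu$ be the Ces\`aro limit of the state-action distribution of $\pihat$ under $P$, and let $\mu$ be its state marginal. Then $\nu$ is supported on greedy pairs, $\nu P=\mu$, and the gain from that state is $\nu r$. Averaging \eqref{eq:greedy} gives
\begin{equation}\label{eq:avg}
\nu r\ge\ell+\eta\,\mu U-\nu\beta.
\end{equation}
By stationarity and the inequality $y^2-z^2\le2y(y-z)$,
\[
\sum_{s,a}\nu(s,a)\Var_{sa}[U]=\sum_{s,a}\nu(s,a)\bigl(U(s)^2-(P_{sa}U)^2\bigr)\le\sum_{s,a}\nu(s,a)\,2U(s)(1+\beta_{sa})\le2\mu U+\frac2\eta\,\nu\beta.
\]
The definition of $\beta$ now gives $\nu\beta\le\frac\eta2\mu U+\frac12\nu\beta+3\zeta$, that is, $\nu\beta\le\eta\,\mu U+6\zeta$. Substituting into \eqref{eq:avg} yields $\nu r\ge\ell-6\zeta$.

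\emph{The second inequality.} Let $H=\spn{h^\pi}$. The claim is trivial if $\eta H>1$, so assume $\eta H\le1$. Put
\[
\phi=h^\pi-\min_sh^\pi(s),\qquad\psi=\phi+\eta\phi^2,\qquad W=P_\pi\phi^2-(P_\pi\phi)^2.
\]
The Poisson equation gives $P_\pi\phi-\phi=\rho^\pi-r_\pi\ge-1$. Hence
\[
P_\pi\phi^2-\phi^2=W+(P_\pi\phi)^2-\phi^2\ge W+2\phi\,(P_\pi\phi-\phi)\ge W-2H,
\]
and so
\begin{equation}\label{eq:drift}
r_\pi+P_\pi\psi-\psi\ge\rho^\pi+\eta W-2\eta H.
\end{equation}

We have $0\le\psi\le2H\le2/\eta$. Also $|\psi(s)-\psi(s')|\le3|\phi(s)-\phi(s')|$, which implies $\Var_{sa}[\psi]\le9\Var_{sa}[\phi]$. Apply \eqref{eq:bern} to the fixed vector $-\psi$. With probability at least $1-\delta/2$, all pairs satisfy
\[
(P_{sa}-\Phat_{sa})\psi\le\sqrt{18\alpha\Var_{sa}[\phi]/n}+\tfrac43\zeta\le\eta\Var_{sa}[\phi]+6\zeta.
\]
By the law of total variance, $\sum_a\pi(a\mid s)\Var_{sa}[\phi]\le W(s)$. Combining these bounds with \eqref{eq:drift} and $\eta\Phat_\pi\psi\le2\eta H$ gives
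\[
r_\pi\ge(I-\gamma\Phat_\pi)\psi+(\rho^\pi-4\eta H-6\zeta)\one.
\]
Multiply by the nonnegative matrix $\eta(I-\gamma\Phat_\pi)^{-1}$. Since $\Vhat\ge(I-\gamma\Phat_\pi)^{-1}r_\pi$ and $\psi\ge0$, we obtain $\ell\ge\rho^\pi-4\eta H-6\zeta$. \qed

\subsection{Proof of Corollary \ref{cor:select}}

Apply Theorem \ref{thm:upper} with failure probability $\delta/J$ at each grid point, and write $H=\spn{h^\pi}$. On the resulting event, the selection rule ensures that for every $\eta$ in the grid,
\[
\min_s\rho^{\pihat}(s)\ge\rho^\pi-4\eta H-\frac{12\alpha}{\eta n}.
\]
The claim is trivial if $\alpha(H+1)>n$. Otherwise $\eta_*=\sqrt{\alpha/(n(H+1))}$ lies in $[1/n,1]$, because $\alpha\ge1$. So the grid contains a point of $[\eta_*/2,\eta_*]$. At that point the two error terms sum to at most $28\sqrt{\alpha(H+1)/n}$. \qed

\end{document}
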